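# Simultaneous Selection with Uncertain Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We combine the two cases of the simultaneous selection problem that Olszewski and Vohra (2014) describe as complementary: the college application problem and inventory planning. An agent orders a set of costly objects. Each is delivered independently with its own probability, and the delivered objects are used one per period.

We show that the difficulty of this problem is governed by the shape of discounting. Suppose that a more reliable object never costs more than a less reliable one. If the discount sequence is log-convex, that is, if impatience is weakly decreasing, an optimal set can be found in polynomial time. For every other fixed rational discount sequence the problem is NP-hard, even with equal costs. Steepest ascent solves all equal-cost instances only under exponential discounting. Thus, under hyperbolic discounting and equal costs, steepest ascent fails but the problem remains tractable.

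## 1 Introduction

Olszewski and Vohra (2014) study the *simultaneous selection problem* (SSP), in which an agent pays for a set of objects and then weights their utilities subject to submodular constraints. The problem is NP-hard, but two of its cases are solved by *steepest ascent*, which keeps adding the object with the highest net marginal value. The first is the college application problem of Chade and Smith (2006). There, each object is obtained with its own probability, only the best object obtained is used, and costs are equal. The second is exemplified by inventory planning. There, costs are arbitrary, all objects are obtained for sure, and they are used one per period.

In this paper we ask what happens when the two are put together. An agent orders objects from unreliable suppliers, sees which ones arrive, and uses them one per period, discounting period $t$ by $d_t$. For which discount sequences can she find the best order?

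Some restriction on costs is needed, since Agnetis, Leus, Perneel and Salvadori (2025) show that the college application problem with arbitrary costs is NP-hard. We call costs *agreeable* if a more reliable object never costs more than a less reliable one. This covers both equal costs and equal probabilities.

With agreeable costs, the answer turns on a familiar condition from the theory of time preference. If $d_{t+1}^2\le d_td_{t+2}$ for all $t$, which is known as *decreasing impatience* (see Prelec (2004)), the problem can be solved exactly in polynomial time (Theorem 1). If a fixed rational sequence violates this inequality at even one date, the problem is NP-hard, already with equal costs (Theorem 2). Both results extend to a bound on the number of objects ordered.

Tractability here does not come from steepest ascent, which solves all equal-cost instances only when discounting is exponential (Theorem 3). We show instead that, after a small perturbation, any two optimal sets alternate. This allows us to construct the cheapest lottery over sets that meets given delivery targets, and convex optimization over the targets then yields an optimal set.

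To our knowledge, Theorem 1 is new even for the college application problem, where it allows more selective colleges to charge higher fees. The polynomial cases identified by Agnetis et al. are equal costs (Stadje (1995), Chade and Smith (2006)) and equal probabilities (by the theorem of Olszewski and Vohra).

Theorem 2 bears on the problem of choosing $K$ independent random variables to maximize the expected sum of the $r$ largest. For general distributions this problem is NP-hard when $r=1$ (Chen et al. (2016)), and Segev and Singla (2020) give an approximation scheme. For variables with a single nonzero value, steepest ascent solves the case $r=1$. Theorem 2 shows that for such variables every fixed $r\ge 2$ is NP-hard.

## 2 Selection with uncertain delivery

Let $N=\{1,\dots,n\}$. Object $i$ has a utility $w_i\ge0$, a cost $c_i\ge0$, and a delivery probability $\alpha_i\in[0,1]$. Deliveries are independent, and $X(S)$ denotes the number of delivered objects in $S$. We label the objects so that $w_1\ge\dots\ge w_n$, and write

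$$S_i=S\cap\{1,\dots,i\},\qquad \gamma_i=w_i-w_{i+1},\qquad w_{n+1}=0 .$$

A *discount sequence* is a sequence $d_0\ge d_1\ge\dots\ge0$ with $d_0>0$. It is *log-convex* if $d_{t+1}^2\le d_td_{t+2}$ for all $t$. By the Cauchy–Schwarz inequality, nonnegative combinations of log-convex sequences are log-convex. Let

$$f(S)=E\big[d_0+\dots+d_{X(S)-1}\big]=\sum_{t\ge0}d_t\Pr[X(S)>t]. \tag{1}$$

Adding $i$ to $S$ raises $f$ by $\alpha_iE[d_{X(S)}]$, so $f$ is non-decreasing and submodular. It is also non-decreasing in each $\alpha_i$.

Better objects are used first, so the expected utility of ordering $S$ is

$$g(S)=\sum_{i\in S}\alpha_iw_iE\big[d_{X(S_{i-1})}\big]=\sum_{i=1}^n\gamma_if(S_i). \tag{2}$$

This is the function $g$ that the (SSP) associates with $f$. Our problem is to maximize

$$H(S)=g(S)-c(S),\qquad c(S)=\sum_{i\in S}c_i .$$

For $i\notin S$, formula (2) gives

$$g(S\cup\{i\})-g(S)=\alpha_i\sum_{l\ge i}\gamma_lE\big[d_{X(S_l)}\big]. \tag{3}$$

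The distribution of $X(S)$ is given by the coefficients of

$$P_S(x)=\prod_{i\in S}(1-\alpha_i+\alpha_ix),$$

so $f$ and $H$ can be evaluated in polynomial time. Finally, costs are *agreeable* if $\alpha_i>\alpha_j$ implies $c_i\le c_j$.

### 2.1 Applying to colleges

If $d=(1,0,0,\dots)$, then $f(S)$ is the probability of at least one success, and we obtain the college application problem. This sequence is log-convex. Costs are agreeable when a college with a lower admission probability never charges a lower fee.

### 2.2 Inventory with unreliable suppliers

If all $\alpha_i$ are equal, then $f(S)$ depends only on $|S|$, which is the case solved by Olszewski and Vohra. In general, suppliers differ in reliability. The log-convex sequences include exponential discounting $\delta^t$, hyperbolic discounting $1/(1+kt)$, and quasi-hyperbolic discounting $(1,\beta\delta,\beta\delta^2,\dots)$ with $\beta\le1$. They also include the expected discount factors of an agent who is unsure of her constant discount rate.

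### 2.3 Filling several positions

A firm with $r$ openings pays to approach candidates. Candidate $i$ is available with probability $\alpha_i$, and the firm hires the best $r$ available candidates. Here $d_t=1$ for $t<r$ and $d_t=0$ for $t\ge r$. This sequence is log-convex only if $r=1$.

## 3 A polynomial algorithm under decreasing impatience

The input consists of the rational numbers $w_i,c_i,\alpha_i$ and $d_0,\dots,d_{n-1}$, written in binary.

**Theorem 1** *If the discount sequence is log-convex and costs are agreeable, then a set maximizing $H$ can be found in polynomial time. The same is true under a constraint $|S|\le K$.*

Some intuition may help. Suppose the agent replaces a valuable but unreliable object by a less valuable, more reliable one. The objects ranked below it will now tend to be used later. With decreasing impatience, a further delay matters relatively less at later dates. Since the drawback of a reliable object is that it delays those below it, reliable objects become more attractive further down the list. Such replacements therefore reinforce one another.

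The proof has three steps. We first remove ties from the data. We then show that optimal sets alternate, and finally use this fact to solve an auxiliary problem over lotteries.

### 3.1 Regular instances

Call a discount sequence *regular* if it is positive, strictly decreasing and log-convex. Call an instance *regular* if its discount sequence is regular, the $\alpha_i$ are distinct numbers in $(0,1)$, the costs are positive, and $\alpha_i>\alpha_j$ implies $c_i<c_j$. Regularity places no restriction on the utilities $w_1\ge\dots\ge w_n\ge0$.

It suffices to prove Theorem 1 for regular instances. Indeed, agreeable costs allow us to assign distinct ranks $r(i)\in\{1,\dots,n\}$ along which $\alpha_i$ is non-decreasing and $c_i$ is non-increasing. For $\eta\in(0,1)$, replace $d_t$, $\alpha_i$ and $c_i$ by

$$d_t+\eta2^{-t},\qquad (1-\eta)\alpha_i+\frac{\eta\, r(i)}{n+1},\qquad c_i+\frac{\eta}{r(i)} .$$

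The new instance is regular. The original payoffs are multiples of $1/M$, where $M$ is the product of the denominators in the input. By (2), we can choose $\eta$ of polynomial length so that each payoff moves by less than $1/(2M)$. A set that is optimal in the new instance, with or without a cardinality constraint, is then optimal in the original one.

In the rest of the proof, all instances are regular.

**Lemma 1** *If $w_i\ge w_j$ and $\alpha_i>\alpha_j$, then every optimal set that contains $j$ contains $i$.*

**Proof.** Otherwise, replace $j$ by $i$. By (3), this does not lower $g$, and it strictly lowers the cost. ∎

Say that $S$ *leads* $T$ if $S\neq T$ and the elements $i_1<i_2<\dots$ of the symmetric difference $S\triangle T$ belong alternately to $S$ and to $T$, beginning with $S$. In this case $|S_i|-|T_i|\in\{0,1\}$ for all $i$.

Suppose that $S$ leads $T$ and both are optimal. Let $i<j$ be consecutive elements of $S\triangle T$. One of the two sets contains $j$ but not $i$, so $\alpha_i<\alpha_j$ by Lemma 1. The other contains $i$ but not $j$, so $w_i>w_j$ by Lemma 1 again. Hence

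$$\alpha_{i_1}<\alpha_{i_2}<\cdots,\qquad c_{i_1}>c_{i_2}>\cdots,\qquad w_{i_1}>w_{i_2}>\cdots. \tag{4}$$

### 3.2 Optimal sets alternate

The next lemma tells us how a tie is broken when the discount sequence becomes lower and more patient.

**Lemma 2** *Suppose that $S$ and $T$ are optimal and $S$ leads $T$. Let $d'$ be a positive discount sequence such that $d'_t/d_t$ is non-decreasing and less than $1$. Then $H'(S)<H'(T)$, where $H'$ is the payoff under $d'$.*

**Proof.** For a nonzero polynomial $G=\sum_t b_tx^t$ with nonnegative coefficients, let

$$d[G]=\sum_tb_td_t,\qquad \rho(G)=d'[G]/d[G]<1 .$$

We use two facts, the second of which is a standard likelihood-ratio comparison (see Karlin (1968)).

(a) The value of $\rho$ at a positive combination of such polynomials is a weighted average, with positive weights, of its values at those polynomials.

(b) If $P$ is a product of factors $1-\alpha+\alpha x$ with $\alpha\in[0,1]$, then $\rho(P)$ does not fall when one of the $\alpha$'s is raised. Notice that $\alpha=0$ gives the factor $1$, and $\alpha=1$ gives the factor $x$.

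Fact (a) is immediate. For (b), let $G=\sum b_tx^t$ be the product of the other factors, and put $b_{-1}=0$. The coefficients of $G$ are log-concave and have no internal zeros. Therefore

$$d'[xG]\,d[G]-d'[G]\,d[xG]=\sum_{s<t}(d'_td_s-d'_sd_t)(b_sb_{t-1}-b_{s-1}b_t)\ge0 ,$$

that is, $\rho(xG)\ge\rho(G)$. Now $\rho((1-\alpha)G+\alpha xG)$ is an average of these two numbers, and the weight on $\rho(xG)$ increases with $\alpha$.

*Step 1: a formula for $f(S_i)-f(T_i)$.* For $i\ge i_1$, let $A_i$ be whichever of $S_i$ and $T_i$ contains the last element of $S_i\triangle T_i$, and let $B_i$ be the other. Put

$$Q_i=\frac{P_{B_i}-P_{A_i}}{1-x}.$$

By (1), $f(A_i)-f(B_i)=d[Q_i]$, and similarly for $d'$. We claim that

$$Q_i=\sum_{j\in A_i\setminus B_i}\nu_jP_{A_i\setminus\{j\}},\qquad\text{with all }\nu_j>0. \tag{5}$$

Cancel the common factor $P_{A_i\cap B_i}$, and write $A=A_i\setminus B_i$, $B=B_i\setminus A_i$ and $\theta=1-x$. Since $|B|\le|A|$, the polynomial $(P_B-P_A)/\theta$ has degree less than $|A|$. Interpolating it at the points $\theta=1/\alpha_j$, $j\in A$, gives the identity in (5) with

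$$\nu_j=\alpha_j\,\frac{\prod_{l\in B}(1-\alpha_l/\alpha_j)}{\prod_{l\in A\setminus\{j\}}(1-\alpha_l/\alpha_j)} .$$

By (4), the negative factors are those with $l>j$. The elements after $j$ alternate, beginning in $B$ and ending in $A$. So the numerator and the denominator have equally many negative factors, and $\nu_j>0$.

*Step 2: $\rho(Q_i)$ is non-decreasing in $i$.* If $i+1$ is in neither $S$ nor $T$, then $Q_{i+1}=Q_i$. Two cases remain.

Case 1: $i+1\in S\cap T$. Then $Q_{i+1}=(1-\alpha_{i+1})Q_i+\alpha_{i+1}xQ_i$. By (b),

$$\rho(P_{A_i\setminus\{j\}})\le\rho(P_{A_i})\le\rho(xP_{A_i\setminus\{j\}})\qquad\text{for all } j\in A_i .$$

By (5) and (a), $\rho(Q_i)\le\rho(P_{A_i})\le\rho(xQ_i)$. Hence $\rho(Q_i)\le\rho(Q_{i+1})$ by (a).

Case 2: $i+1\in S\triangle T$. Then $A_{i+1}=B_i\cup\{i+1\}$ and $B_{i+1}=A_i$, so

$$Q_i+Q_{i+1}=\alpha_{i+1}P_{B_i}.$$

Each polynomial $P_{A_{i+1}\setminus\{j\}}$ in the representation (5) of $Q_{i+1}$ either equals $P_{B_i}$, or is obtained from it by raising $\alpha_j$ to $\alpha_{i+1}$. Thus $\rho(Q_{i+1})\ge\rho(P_{B_i})$. By (a), $\rho(P_{B_i})$ is an average of $\rho(Q_i)$ and $\rho(Q_{i+1})$ with positive weights. Hence $\rho(Q_i)\le\rho(Q_{i+1})$.

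*Step 3: partial sums.* Let

$$D_i=\sum_{l\le i}\gamma_l\,[f(S_l)-f(T_l)] .$$

We show by induction that $D_i\ge0$. For $i<i_1$ we have $D_i=0$. If $A_i=S_i$, then $D_i=D_{i-1}+\gamma_id[Q_i]\ge0$.

If $A_i=T_i$, consider $U=T_i\cup(S\setminus S_i)$. It is obtained from $S$ by replacing each element of $S_i\setminus T_i$ with the next element of $S\triangle T$, which by (4) is more reliable and cheaper. So $c(U)\le c(S)$, and $f(U_l)\ge f(S_l)$ for $l>i$. Since $S$ is optimal, $0\le H(S)-H(U)\le D_i$.

*Step 4.* Since $H(S)=H(T)$, we have by (4)

$$D_n=c(S)-c(T)=c_{i_1}-c_{i_2}+c_{i_3}-\dots>0 .$$

Let $g'$ be the expected utility under $d'$. Summing by parts, and using Steps 2 and 3,

$$\begin{aligned}
g'(S)-g'(T)&=\sum_{i=i_1}^n\rho(Q_i)(D_i-D_{i-1})\\
&=\rho(Q_n)D_n-\sum_{i=i_1}^{n-1}\big[\rho(Q_{i+1})-\rho(Q_i)\big]D_i\;<\;D_n .
\end{aligned}$$

Thus $H'(S)<H'(T)$. ∎

**Proposition 1** *In a regular instance, of any two distinct optimal sets, one leads the other.*

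**Proof.** We use induction on $n$, the case $n=1$ being trivial. For a regular sequence $e$ and $\beta\in[0,1]$, let

$$e^\beta_t=(1-\beta)e_t+\beta e_{t+1}.$$

This sequence is again regular. We first derive a consequence of the inductive assumption.

*Claim.* Consider a regular instance with fewer than $n$ objects, and let $0\le\beta<\beta'<1$. If $U$ is optimal under $e^\beta$ and $U'$ is optimal under $e^{\beta'}$, then $|U_l|\ge|U'_l|$ for all $l$.

The payoff of any set under $e^b$ is an affine function of $b$. For $b<1$, the ratio

$$\frac{e^1_t}{e^b_t}=\frac{e_{t+1}/e_t}{1-b+b\,e_{t+1}/e_t}$$

is less than $1$, and it is non-decreasing in $t$ by log-convexity. Suppose that two distinct sets are optimal under $e^b$. By the inductive assumption, one leads the other. By Lemma 2, applied to $e^b$ and $e^1$, the payoff of the leading set has the strictly smaller slope.

Divide $[\beta,\beta']$ into finitely many intervals on each of which a single set is optimal. List these sets from left to right, with $U$ placed first and $U'$ last. Two neighbors on the list are optimal at a common point, and the earlier one has the weakly smaller slope. So they are equal, or the earlier one leads the later one. This proves the claim.

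Now let $S$ and $T$ be optimal in an instance with $n$ objects, and let $S\triangle T=\{i_1<\dots<i_r\}$. Suppose that $i_1,\dots,i_k$ alternate between the two sets, where $1\le k<r$. Put $i=i_k$, and assume by symmetry that $i\in S$. We must show that $i_{k+1}\in T$. By Lemma 1, $\alpha_{i_1}<\dots<\alpha_{i_k}$.

For $C\subseteq\{1,\dots,i\}$, let $d^C_t=E[d_{t+X(C)}]$, which is a regular sequence. Consider the problem with objects $i+1,\dots,n$. By (2), $S\setminus S_i$ is optimal in this problem under $d^{S_i}$, and $T\setminus T_i$ is optimal under $d^{T_i}$.

We can turn $T_i$ into $S_i$ by replacing $i_{k-1}$ with $i_k$, then $i_{k-3}$ with $i_{k-2}$, and so on, finally adding $i_1$ if $k$ is odd. Each step changes the discount sequence from $e^\beta$ to $e^{\beta'}$ with $0\le\beta<\beta'<1$. Here $e=d^C$, where $C$ is the part of the current set that the step leaves untouched. Choose any optimal set at each intermediate stage, and apply the claim to each step. We obtain

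$$|T_l\setminus T_i|\ge|S_l\setminus S_i|\qquad\text{for all } l>i .$$

Taking $l=i_{k+1}$ shows that $i_{k+1}\in T$. ∎

### 3.3 The cheapest lottery

Given targets $z_1,\dots,z_n$, consider the problem of choosing a random subset $R$ of $N$ to solve

$$\min E[c(R)]\qquad\text{subject to}\qquad E[f(R_i)]\ge z_i,\quad i=1,\dots,n. \tag{6}$$

This is a linear program with $2^n$ variables. It is feasible exactly when $z_i\le f(N_i)$ for all $i$.

We solve it by *systematic sampling* (Madow (1949)). For $p\in[0,1]^n$ and $u\in[0,1)$, let $s_i=p_1+\dots+p_i$, $s_0=0$, and

$$R(p,u)=\{i:\lfloor s_i+u\rfloor>\lfloor s_{i-1}+u\rfloor\}.$$

Denote by $R(p)$ the random set obtained when $u$ is uniform. It contains $i$ with probability $p_i$, and it takes at most $n+1$ values.

The following procedure determines $p_1,\dots,p_n$ one at a time.

> *Step $a$.* The numbers $p_1,\dots,p_{a-1}$ are given. For $\tau\in[0,n-a+1]$, extend them to a vector $p^\tau$ by distributing the mass $\tau$ over objects $a,\dots,n$ in order of decreasing $\alpha_i$, filling each object up to $1$ before starting the next. Find the smallest $\tau$ for which $R(p^\tau)$ meets all the targets, and set $p_a=p^\tau_a$.

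**Lemma 3** *If the instance is regular and (6) is feasible, the procedure is well defined and $R(p)$ solves (6). For rational $z$, it runs in polynomial time.*

**Proof.** Let $R$ solve (6), and define $p_i=\Pr[i\in R]$. We show that $R$ is distributed as $R(p)$, and that the procedure finds this $p$.

By linear programming duality, there are multipliers $\mu_i\ge0$ such that every set in the support of $R$ maximizes $\sum_i\mu_if(S_i)-c(S)$, and target $i$ is met with equality whenever $\mu_i>0$. By (2), the sets in the support are optimal for the utilities

$$v_i=\mu_i+\dots+\mu_n .$$

The instance with these utilities is regular, so Proposition 1 applies to it.

It follows that the vectors $(|S_i|)_{i\in N}$, for $S$ in the support, are totally ordered coordinatewise. Moreover, each coordinate takes at most two consecutive values. We may therefore represent $R$ as a function of a uniform variable $u$ so that every $|R_i|$ is non-decreasing in $u$. Since $|R_i|$ has mean $s_i$, it equals $\lfloor s_i+u\rfloor$ almost surely. Thus $R$ is distributed as $R(p)$.

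Next, we have

$$v_i\ge v_j,\quad\alpha_i>\alpha_j,\quad p_j>0\qquad\Longrightarrow\qquad p_i=1. \tag{7}$$

Otherwise, the support contains sets $S$ and $T$ with $j\in S$ and $i\notin T$. By Lemma 1, $i\in S$ and $j\notin T$. So $i$ and $j$ both lie in $S\triangle T$. By (4), the more reliable of them then has strictly lower utility, a contradiction.

Suppose that the procedure has found $p_1,\dots,p_{a-1}$. The set $R(p^\tau,u)$ consists of a subset of $\{1,\dots,a-1\}$ that does not depend on $\tau$, the completely filled objects, and possibly the partly filled object $j$. The last is included exactly when

$$\lfloor s_{a-1}+p^\tau_j+u\rfloor>\lfloor s_{a-1}+u\rfloor . \tag{8}$$

In particular, $R(p^\tau,u)$ grows with $\tau$ for every $u$.

If $p_i=0$ for all $i\ge a$, the procedure takes $\tau=0$ and correctly sets $p_a=0$. Otherwise, let $j$ be the least reliable object among those $i\ge a$ with $p_i>0$. Let $\tau^*$ be $p_j$ plus the number of objects $i\ge a$ with $\alpha_i>\alpha_j$. Let $b\ge j$ be the last index with $v_b=v_j$.

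Take $i$ with $a\le i\le b$. If $\alpha_i>\alpha_j$, then $p_i=1$ by (7). If $\alpha_i<\alpha_j$, then $p_i=0$ by the choice of $j$. So $p$ and $p^{\tau^*}$ agree on $\{1,\dots,b\}$. For $i>b$, $p_i>0$ implies $p^{\tau^*}_i=1$. Hence $R(p,u)\subseteq R(p^{\tau^*},u)$ for every $u$, and $R(p^{\tau^*})$ meets all the targets.

Object $j$ has a positive cost and belongs to a set that is optimal for the utilities $v$, so $v_j>0$. By the choice of $b$, it follows that $\mu_b>0$. Target $b$ is thus met with equality by $R(p)$, and so by $R(p^{\tau^*})$. Any $\tau<\tau^*$ gives weakly smaller sets for all $u$, and includes $j$ with strictly lower probability. Since $f$ is strictly increasing, target $b$ is then missed. The procedure therefore selects $\tau^*$, and $p^{\tau^*}_a=p_a$ because $a\le b$.

It remains to bound the running time. By (8), each $E[f(R(p^\tau)_i)]$ is a continuous, non-decreasing, piecewise linear function of $\tau$. Its breakpoints are congruent modulo $1$ to the numbers $s_l-s_{a-1}$, $0\le l<a$, so it has at most $n^2$ pieces. Each slope is zero or a marginal value of $f$. Thus the smallest feasible $\tau$ is found with polynomially many arithmetic operations.

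Let $M$ be the product of the denominators in the regular instance, and let $q$ be a common denominator of $z$ and $p_1,\dots,p_{a-1}$. The breakpoints are multiples of $1/q$, and the values there are multiples of $1/(qM)$. Each nonzero slope is $k/M$ for an integer $k\le Md_0$. So each step multiplies the common denominator by at most $Md_0$, and all numbers have polynomial length. ∎

### 3.4 Proof of Theorem 1

We use the following result of Yudin and Nemirovskii (see Grötschel, Lovász and Schrijver (1988), Section 4.3). Let $Z$ be a compact convex set given by a membership oracle, together with a rational ball inside it and a rational ball containing it. For any rational linear function and rational $\varepsilon>0$, one can find a rational point of $Z$ whose value is within $\varepsilon$ of the maximum. The time and the number of oracle calls are polynomial in the dimension and the binary lengths of these data.[^1]

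[^1]: The algorithm described there returns a point close to $Z$. Moving this point slightly toward the center of the inner ball puts it in $Z$.

Let $Z$ consist of the points $(z,y)\in\mathbb R^n\times\mathbb R$ for which some random set $R$ satisfies

$$-1\le z_i\le E[f(R_i)]\quad\text{for all } i,\qquad E[c(R)]\le y\le c(N)+1 .$$

This is a polytope. It contains the cube $[-1,0]^n\times[0,1]$ and lies in $[-1,nd_0]^n\times[0,c(N)+1]$. By Lemma 3, membership in $Z$ can be tested in polynomial time. By (2), the maximum of $\sum_i\gamma_iz_i-y$ over $Z$ equals $\max_SH(S)$.

Find a point $(z,y)\in Z$ whose value is within $1/(2M)$ of this maximum, and use Lemma 3 to compute the cheapest lottery $R$ for $z$. Then

$$E[H(R)]\ge\sum_i\gamma_iz_i-y>\max_SH(S)-\frac1M .$$

All payoffs are multiples of $1/M$. So the best of the at most $n+1$ sets in the support of $R$ is optimal.

For the constraint $|S|\le K$, we use the parametric search of Eisner and Severance (1976). Adding a common fee $\phi\ge0$ to all costs preserves regularity. Let $T$ be optimal at $\phi=0$. If $|T|\le K$, we are done. Otherwise, we maintain sets $S$ and $T$ with $|S|\le K<|T|$ that are optimal at fees $\phi_S$ and $\phi_T$. We begin with $S=\varnothing$ and $\phi_S=d_0w_1$.

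If $|S|=K$, then $S$ solves the constrained problem, because

$$H(U)\le H(S)-\phi_S(K-|U|)\le H(S)\qquad\text{whenever } |U|\le K .$$

If $|S|<K$, let $\phi=[H(T)-H(S)]/(|T|-|S|)$ be the fee at which $S$ and $T$ tie. It lies in $[\phi_T,\phi_S]$. Since $|T|-|S|\ge2$, Proposition 1 shows that neither set is optimal at $\phi$. Compute a set $U$ that is. It is strictly better than $S$ at $\phi$ and no better than $S$ at $\phi_S$, so $|U|>|S|$. Similarly, $|U|<|T|$. Replace $S$ by $U$ if $|U|\le K$, and replace $T$ by $U$ otherwise. The search ends after at most $n$ rounds. ∎

**Remark** (a) Passing to lotteries and applying the ellipsoid method is the classical approach to minimizing a submodular function (see Lovász (1983)). Systematic sampling plays a similar role for the multimodular functions of Hajek (1985). In those theories the objective is convex in the inclusion probabilities. Here the coordinates are the targets $z$, and the inclusion probabilities are recovered from them by Lemma 3.

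(b) When all $\alpha_i$ are equal, the theorem of Olszewski and Vohra applies to every discount sequence and gives a much simpler algorithm. Theorem 1 does not replace that result. The next section shows that, unless P = NP, log-convexity cannot be dropped once the probabilities differ.

(c) We do not know whether Theorem 1 can be obtained by a combinatorial or strongly polynomial algorithm.

## 4 NP-hardness without decreasing impatience

**Theorem 2** *Fix a discount sequence of rational numbers that is not log-convex. Then finding a set that maximizes $H$ is NP-hard, even when all costs are equal. So is finding a set that maximizes $g$ subject to $|S|\le K$.*

We begin with a construction that will also be used in Section 5. Fix a date $m$ with $d_{m+1}^2\ne d_md_{m+2}$. Then $d_{m+1}>0$. Rescale so that $d_m=1$, and put

$$\delta=d_{m+1},\qquad\kappa=\delta^2-d_{m+2}\neq0 .$$

Given integers $0<a_1<\dots<a_n$ and numbers $\ell_1,\dots,\ell_n$, let $\bar a=a_n+1$ and $\lambda=\bar a(1-\delta)\ge0$. Define

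$$h(S)=\sum_{i\in S}\ell_i-\sum_{i,j\in S,\ i<j}a_i(\kappa a_j+\lambda). \tag{9}$$

**Lemma 4** *For any $\eta>0$, there is an equal-cost instance, consisting of objects $1,\dots,n$ and a set $F$ of $m+1$ further objects, and there is an $\varepsilon>0$, such that:*

*(i) the net marginal value of an object of $F$ is always positive, and exceeds every net marginal value of an object outside $F$;*

*(ii) for every $S\subseteq\{1,\dots,n\}$,*

$$\left|\frac{H(F\cup S)-H(F)}{\varepsilon^2}-h(S)\right|\le\eta .$$

*For rational data, the instance can be constructed in polynomial time.*

**Proof.** Every object costs $\varepsilon\bar a$. The objects in $F$ are delivered for sure. One of them has utility $1$, and the other $m$ have utility $\bar a+2$. For $i=1,\dots,n$, let

$$\alpha_i=\varepsilon a_i,\qquad w_i=1+v_i,\qquad v_i=\frac{\bar a+\varepsilon\ell_i}{a_i}-\delta .$$

For small $\varepsilon$, we have $\bar a+2>w_1>\dots>w_n>1$.

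With probability at least $1/2$, none of the objects $1,\dots,n$ is delivered. So by (3), an object of $F$ always adds at least $d_m/2=1/2$ to $g$. Any other object $i$ adds at most $\alpha_iw_id_0=O(\varepsilon)$. This gives (i).

For (ii), write $X_j=X(S_{j-1})$ and $\sigma_j=\sum_{i\in S,\,i<j}\alpha_i$. By (2),

$$g(F\cup S)-g(F)=\sum_{j\in S}\alpha_jw_jE[d_{m+X_j}]+E[d_{m+X(S)}]-d_m .$$

The last two terms equal $\sum_{j\in S}\alpha_jE[d_{m+1+X_j}-d_{m+X_j}]$, by telescoping. Hence

$$g(F\cup S)-g(F)=\sum_{j\in S}\alpha_j\Big(v_jE[d_{m+X_j}]+E[d_{m+1+X_j}]\Big).$$

Both $\Pr[X_j\ge2]$ and $|\Pr[X_j=1]-\sigma_j|$ are at most $\sigma_j^2$. So this expression equals

$$\sum_{j\in S}\alpha_j(v_j+\delta)-\sum_{j\in S}\sigma_j\alpha_j\big[v_j(1-\delta)+\delta-d_{m+2}\big]+O(\varepsilon^3).$$

Now $\alpha_j(v_j+\delta)=\varepsilon\bar a+\varepsilon^2\ell_j$, and

$$a_j\big[v_j(1-\delta)+\delta-d_{m+2}\big]=\kappa a_j+\lambda+O(\varepsilon).$$

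Subtracting the costs gives $H(F\cup S)-H(F)=\varepsilon^2h(S)+O(\varepsilon^3)$.

All implied constants are bounded by a polynomial in $n$, $\bar a$, $d_0$ and $\max_i|\ell_i|$. Every requirement on $\varepsilon$ is therefore met when $1/\varepsilon$ is a suitable polynomial in these numbers and $1/\eta$. Such an $\varepsilon$ has polynomial binary length. ∎

**Proof of Theorem 2.** Choose $m$ with $\kappa>0$. We reduce from Subset Sum. Given positive integers $b_1,\dots,b_k$ and $b\le\sum_jb_j$, this problem asks whether some of the $b_j$ sum to $b$. Let $n=2k$ and $L=1+\sum_jb_j$, and put

$$a_{2j-1}=3^jL,\qquad a_{2j}=3^jL+b_j,\qquad a^*=b+L\sum_{j=1}^k3^j .$$

Write $a(S)=\sum_{i\in S}a_i$. By the uniqueness of ternary expansions, $a(S)=a^*$ if and only if $S$ contains exactly one object of each pair $\{2j-1,2j\}$, and the numbers $b_j$ with $2j\in S$ sum to $b$.

Let $y_t=|S\cap\{t,\dots,n\}|$, $\bar y_t=\lfloor(n-t+1)/2\rfloor$ and $a_0=0$. Consider the penalty

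$$\Pi(S)=\frac\kappa2\big(a(S)-a^*\big)^2+\frac\lambda2\sum_{t=1}^n(a_t-a_{t-1})(y_t-\bar y_t)(y_t-\bar y_t-1).$$

All its terms are nonnegative. If $a(S)\ne a^*$, then $\Pi(S)\ge\kappa/2$. If $a(S)=a^*$, then $S$ has one object of each pair. In that case $y_t\in\{\bar y_t,\bar y_t+1\}$ for all $t$, and $\Pi(S)=0$.

Expand $\Pi$ in the indicator variables $x_i$ of $S$, using $x_i^2=x_i$. For $i<j$, the coefficient of $x_ix_j$ is

$$\kappa a_ia_j+\lambda\sum_{t\le i}(a_t-a_{t-1})=a_i(\kappa a_j+\lambda).$$

So $h(S)=\Pi(\varnothing)-\Pi(S)$ has the form (9). Apply Lemma 4 with $\eta=\kappa/5$. By (i), every optimal set has the form $F\cup S$. By (ii), if the Subset Sum instance has a solution, then every such $S$ satisfies $a(S)=a^*$. Any optimal set therefore decides the instance.

For the second statement, let $K=m+1+k$. If the Subset Sum instance has a solution, the maximizers of $H$ have exactly $K$ elements. Take a maximizer of $g$ subject to $|S|\le K$. Since $g$ is non-decreasing, we may enlarge it to exactly $K$ elements. Since costs are equal, it then maximizes $H$, and so it reveals a solution. ∎

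In particular, the problem of Section 2.3 with equal costs is NP-hard for every fixed number $r\ge2$ of openings. The reduction establishes NP-hardness in the ordinary sense only.

## 5 Suboptimality of steepest ascent

**Theorem 3** *Fix a discount sequence. Steepest ascent solves every equal-cost instance if and only if $d_t=d_0\delta^t$ for some $\delta\in[0,1]$ and all $t\ge1$.*

**Proof.** Sufficiency follows from the theorem of Chade and Smith (2006) that steepest ascent solves the college application problem with equal costs. For $\delta<1$, formula (1) becomes

$$f(S)=\frac{d_0}{1-\delta}\Big[1-\prod_{i\in S}\big(1-(1-\delta)\alpha_i\big)\Big].$$

Up to a scaling of utilities, this is the college application problem with admission probabilities $(1-\delta)\alpha_i$. For $\delta=1$, the payoff is additive.

Suppose that $d$ is not of this form. Then $d_{m+1}^2\neq d_md_{m+2}$ for some $m$. Use the notation of Section 4 with $(a_1,a_2,a_3)=(1,2,3)$, so that $\lambda=4(1-\delta)$. The amounts subtracted in (9) for the three pairs are

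$$q_{12}=2\kappa+\lambda,\qquad q_{13}=3\kappa+\lambda,\qquad q_{23}=2q_{13}.$$

These numbers are positive. This is clear if $\kappa>0$. If $\kappa<0$, it follows from $\kappa\ge\delta^2-\delta\ge-(1-\delta)$, which also forces $\delta<1$.

Since $q_{12}\ne q_{13}$ and $q_{13}<q_{23}$, the smallest of the three numbers is attained only once. Call it $q=q_{ij}$, and let $k$ be the third object. Choose $\xi>0$ so that the other two numbers are at least $q+3\xi$. Set $\ell_i=\ell_j=q+2\xi$ and $\ell_k=q+3\xi$. Then

$$h(\{i,j\})=q+4\xi,\qquad h(\{k\})=q+3\xi,$$

while $h$ is at most $q+2\xi$ at $\{i\}$, $\{j\}$, $\{i,k\}$ and $\{j,k\}$.

Apply Lemma 4 with $\eta=\xi/3$. Steepest ascent selects the objects of $F$, then selects $k$, and stops. The set $F\cup\{i,j\}$ is strictly better. ∎

With agreeable but unequal costs, steepest ascent fails even in the college application problem. Suppose there are three colleges:

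- $\alpha_1=0.1$, $w_1=1100$, $c_1=100$;
- $\alpha_2=0.5$, $w_2=220$, $c_2=99$;
- $\alpha_3=1$, $w_3=10$, $c_3=0$.

The three singletons yield $10$, $11$ and $10$. The sets $\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$ yield $10$, $16$ and $14.5$. So steepest ascent selects college 2, adds college 3, and stops with a payoff of $16$. The optimal set is $\{1,3\}$, which yields $19$.
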